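# A nonsmooth maximum principle for stochastic control problems with mixed constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a maximum principle for Itô systems with merely Lipschitz drift and diffusion, under pathwise mixed constraints whose control sets are Lipschitz in the state. The coefficients may be random, and the diffusion may be degenerate and controlled. The costate lives on an extension of the probability space. Its martingale integrand is replaced by a probability measure, whose covariance is bounded by the quadratic variation of an additional martingale. Examples show that the direct analogue of the deterministic nonsmooth principle is false, that neither modification can be dropped, and that the covariance bound has the best constant.

*Keywords:* Stochastic optimal control; Mixed constraints; Maximum principle; Nonsmooth analysis; Relaxed costates

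## 1. Introduction

Necessary conditions for deterministic problems with mixed state-control constraints do not require smooth dynamics. De Pinho and Ilchmann [1], building on [2], proved a weak maximum principle for dynamics that are Lipschitz in the state and control and only measurable in time. Their rank condition involves the inactive constraints, and they asked whether the active ones would suffice. Later work replaced it by Mangasarian–Fromovitz, bounded slope and calmness conditions [3–5].

Measurability in time is also the natural assumption on random coefficients. One may therefore ask whether the principle of [1] holds for the stochastic problem

$$
\text{(P)}\quad\left\{\begin{array}{ll}
\text{Minimize } J_0(x,w)\ \text{ subject to}\\
dx(t)=f(t,x(t),w(t))\,dt+\sigma(t,x(t),w(t))\,dW(t), & x(0)=x_0,\\
0=b(t,x(t),w(t)) & \text{a.e.},\\
0\ge g(t,x(t),w(t)) & \text{a.e.},\\
w(t)=(u(t),v(t))\in\mathbb R^{k_u}\times V(t) & \text{a.e.},\\
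(J_1(x,w),\dots,J_m(x,w))\in C,
\end{array}\right.
$$

where

$$
J(x,w)=(J_0,\dots,J_m)(x,w)=E\Big[l(x(T))+\int_0^T L(t,x(t),w(t))\,dt\Big].
$$

Here $x(t)\in\mathbb R^n$, $V(t)\subset\mathbb R^{k_v}$, and $W$ is a Brownian motion of dimension $d\ge1$. All data except $x_0$ and $C$ may be random, and "a.e." refers to $dt\otimes dP$. We allow $m=0$, and either of $b$, $g$ may be absent.

**Definition 1.1.** A *process* is a pair $(x,w)$, with $w$ progressively measurable and square integrable, that satisfies all constraints of (P) except possibly the last. It is *admissible* if it satisfies the last one too. An admissible process $(\bar x,\bar w)$ is a *local minimizer* if, for some $\varepsilon>0$, it minimizes $J_0$ over the admissible processes with $E\int_0^T|w-\bar w|^2dt\le\varepsilon^2$.

We use an integral neighbourhood because, in the presence of noise, a uniform tube may contain only one process (Remark 3.7(c)).

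Put $H=\langle p,f\rangle+\langle z,\sigma\rangle-\langle\lambda,L\rangle$. The direct transcription of [1] would assert the existence of adapted multipliers with

$$
dp=-\alpha\,dt+z\,dW,\qquad (\alpha,0,\eta)\in \operatorname{co}\partial_{x,u,v}\big(H+\langle q,b\rangle+\langle r,g\rangle\big), \tag{1.1}
$$

where $\eta$ is normal to $V(t)$, together with the usual sign and transversality conditions.

Stochastic maximum principles are well established for convex problems [6] and for smooth ones [7]. Bo, Wang and Yu [8] treat pathwise state-control constraints for smooth data and a convex control set, and leave nonconvex control sets open. For a Lipschitz drift and a smooth diffusion, Mezerdi [9] obtained an adjoint process on an extension of the probability space. Lipschitz diffusions are treated by means of distributional derivatives in [10], under nondegeneracy, and in [11], on an extension where the initial state is randomized. In [9–11] the control set is fixed and the diffusion is not controlled.

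We show that (1.1) is false for Lipschitz data, and we find a true statement to replace it. The failure occurs even with deterministic coefficients and inactive constraints. With a Lipschitz drift there may be no costate adapted to $W$. With a Lipschitz diffusion there may be none on any extension, even if a martingale orthogonal to $W$ is added to the adjoint equation.

In the corrected principle the pair $(\alpha,z)$ is replaced by a probability measure $\nu_t$, with mean $(\hat\alpha,\hat z)$, and

$$
dp=-\hat\alpha\,dt+\hat z\,dW+dM,\qquad d\langle M^c\rangle\ \ge\ \operatorname{Cov}_{\nu_t}(z)\,dt .
$$

Here $M$ is a martingale orthogonal to $W$, and $M^c$ is its continuous part. The adjoint inclusion holds for $\nu_t$-almost every $(\alpha,z)$, with limiting subdifferentials and limiting normals. A Weierstrass condition holds for all controls that leave the diffusion unchanged.

We assume that $f$ and $\sigma$ are globally Lipschitz, that the costs are locally Lipschitz with linearly growing constants, and that the set of feasible controls is Lipschitz in the state. The last assumption excludes pure state constraints. Under it, a rank condition is needed only to write down $q$ and $r$, and only for the active constraints. No convexity or nondegeneracy is assumed.

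The proof uses Clarke's decoupling idea [12], as do deterministic proofs of the extended Euler–Lagrange inclusion [13,14]. The use of stable convergence follows [9]. The convexity argument that removes the expectation constraints is close to that of Pfeiffer [15]. For relaxed controls it is known that oscillating integrands generate new noise [16]. Here this happens to the costate of an ordinary minimizer.

## 2. Preliminaries

We work on Wiener space $(\Omega,P)$, with coordinate process $W$ and its augmented filtration $(\mathcal F_t)_{t\le T}$. The variable $\omega$ is usually suppressed. We write $|\cdot|$ for the Euclidean norm of a vector or matrix, $\bar B$ for the closed unit ball, and $\|\cdot\|$ for the $L^2$ norm of a process or random variable. Standard martingale theory is used as in [17].

The limiting normal cone $N_A$ and limiting subdifferential $\partial$ are those of [1,18]. For a locally Lipschitz $\phi$, the set $\operatorname{co}\partial\phi=-\operatorname{co}\partial(-\phi)$ is Clarke's generalized gradient. We use the following facts from [18], for closed sets and locally Lipschitz functions:

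- $N_A$ and $\partial\phi$ have closed graphs.
- $\partial\phi$ is bounded by the local Lipschitz constant of $\phi$.
- $\partial(\phi_1+\phi_2)\subset\partial\phi_1+\partial\phi_2$.
- If $y$ minimizes $\phi$ locally over $A$, then $0\in\partial\phi(y)+N_A(y)$.

Normal cones and subdifferentials of measurable data are measurable [18, Theorems 14.26 and 14.56]. Measurable selections are taken for the completed progressive $\sigma$-field and then modified on a null set.

**Proposition 2.1** (Ekeland [19]). *Let $F$ be continuous on a complete metric space, and let $F(\bar\zeta)\le\inf F+\epsilon$. For each $s>0$ there is $\zeta^*$ that minimizes $F+s\operatorname{dist}(\cdot,\zeta^*)$ and satisfies $F(\zeta^*)\le F(\bar\zeta)$ and $\operatorname{dist}(\zeta^*,\bar\zeta)\le\epsilon/s$.*

**Proposition 2.2** (Stable convergence [20]). *Let $X,Z$ be Polish spaces, and let finite measures $\mu_j$ on $X\times Z$, all with the same marginal on $X$, converge weakly to $\mu$. Then $\int\phi\,d\mu_j\to\int\phi\,d\mu$ for every bounded Borel function $\phi$ that is continuous in the second variable.*

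An *extension* is a filtered probability space that satisfies the usual conditions and carries a Brownian motion relative to its filtration, again called $W$. The data and processes of (P) are functionals of $W$, so they are defined on every extension.

**Definition 2.3.** A *relaxed costate* is a triple $(p,M,\nu)$ on an extension with the following properties.

- $\nu_t$ is a progressively measurable family of probability measures on the pairs $(\alpha,z)\in\mathbb R^n\times\mathbb R^{n\times d}$, and $E\int_0^T\!\int(|\alpha|^2+|z|^2)\,d\nu_t\,dt<\infty$. Its mean is denoted by $(\hat\alpha(t),\hat z(t))$.
- $M$ is a square integrable càdlàg martingale in $\mathbb R^n$, with $M(0)=0$ and $\langle M,W\rangle=0$.
- $p$ is adapted and càdlàg, $p(0)$ is square integrable, and

$$
dp=-\hat\alpha\,dt+\hat z\,dW+dM, \tag{2.1}
$$

$$
d\langle M^c\rangle_t\ \ge\ \Big(\int (z-\hat z(t))(z-\hat z(t))^{\mathsf T}\,d\nu_t\Big)dt \tag{2.2}
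$$

in the order of symmetric matrices.

The costate is *unsplit* if $z=\hat z(t)$ for $\nu_t$-almost all $(\alpha,z)$, a.e. It is *ordinary* if the extension is the original space.

For an ordinary costate, martingale representation gives $M=0$, and (2.2) then makes it unsplit. Thus (2.1) reduces to the backward equation in (1.1).

Let $S(t)$ be the set of $(x,w)$ satisfying the pointwise constraints of (P), and let $U(t,x)=\{w:(x,w)\in S(t)\}$. Our hypotheses involve a deterministic constant $K$.

- **(H1)** For each $(x,w)$, the functions $f,\sigma,L$ are progressively measurable and $l$ is $\mathcal F_T$-measurable. At $(x,w)=0$, $f$ and $\sigma$ are square integrable, and $L$ and $l$ are integrable. The functions $f$ and $\sigma$ are $K$-Lipschitz in $(x,w)$. The functions $L$ and $l$ are $K(1+R)$-Lipschitz on each ball $R\bar B$.
- **(H2)** The sets $C$ and $S(t)$ are closed. The graph of $S$ is measurable for the product of the progressive and Borel $\sigma$-fields.
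- **(H3)** For all $x,x'$, we have $\emptyset\ne U(t,x)\subset U(t,x')+K|x-x'|\bar B$.

For example, Hoffman's lemma gives (H3) for nonempty sets $\{u:Gu\le h(t,x)\}\times V(t)$, where $G$ is a constant matrix and $h$ is uniformly Lipschitz in $x$.

## 3. Main results

The Hamiltonian is

$$
H(t,x,w,p,z)=\langle p,f(t,x,w)\rangle+\langle z,\sigma(t,x,w)\rangle-\langle\lambda,L(t,x,w)\rangle ,
$$

and we write $\bar J=J(\bar x,\bar w)$. In the first theorem $S(t)$ is arbitrary. It need not be described by equalities and inequalities.

**Theorem 3.1** (Maximum principle). *Assume (H1)–(H3), and let $(\bar x,\bar w)$ be a local minimizer. Then there are $\lambda\in\mathbb R^{1+m}$ and a relaxed costate $(p,M,\nu)$ such that:*

(i) *$|\lambda|=1$, $\lambda_0\ge0$ and $(\lambda_1,\dots,\lambda_m)\in N_C(\bar J_1,\dots,\bar J_m)$;*

(ii) *a.e., and for $\nu_t$-almost all $(\alpha,z)$,*

$$
(-\alpha,0)\in\partial_{x,w}(-H)(t,\bar x(t),\bar w(t),p(t),z)+N_{S(t)}(\bar x(t),\bar w(t));
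$$

(iii) *a.e., and for all $w\in U(t,\bar x(t))$ with $\sigma(t,\bar x(t),w)=\sigma(t,\bar x(t),\bar w(t))$,*

$$
H(t,\bar x(t),w,p(t),\hat z(t))\le H(t,\bar x(t),\bar w(t),p(t),\hat z(t));
$$

(iv) *$-p(T)\in\partial\langle\lambda,l\rangle(\bar x(T))$ almost surely.*

If $\sigma$ does not depend on the control, (iii) is the full Weierstrass condition. For explicit constraints we add one hypothesis.

- **(H4)** A.e., $V(t)$ is closed and $b,g$ are continuously differentiable near $(\bar x(t),\bar w(t))$. The $u$-Jacobian $A(t)$ of $b$ and of the active components of $g$ at this point has full row rank.

No uniformity in $(t,\omega)$ is required in (H4).

**Theorem 3.2** (Multiplier form). *Assume (H1)–(H4), and take the multipliers of Theorem 3.1. Then a.e., and for $\nu_t$-almost all $(\alpha,z)$, there are $q$, $r\le0$ and $\eta\in N_{V(t)}(\bar v(t))$ such that, at $(t,\bar x(t),\bar w(t),p(t),z)$,*

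$$
(\alpha,0,\eta)\in\operatorname{co}\partial_{x,u,v}\big(H+\langle q,b\rangle+\langle r,g\rangle\big),\qquad\langle r,g\rangle=0 .
$$

*Furthermore,*

$$
|(q,r)|\le K\big(1+|(\bar x(t),\bar w(t))|+|p(t)|+|z|\big)\,\big|(A(t)A(t)^{\mathsf T})^{-1}\big|^{1/2}. \tag{3.1}
$$

Conditions (ii) and (iv) imply their convexified forms:

(ii′) $(\alpha,0)\in\operatorname{co}\partial_{x,w}H(t,\bar x(t),\bar w(t),p(t),z)-\overline{\operatorname{co}}\,N_{S(t)}(\bar x(t),\bar w(t))$, a.e. and for $\nu_t$-almost all $(\alpha,z)$;

(iv′) $-p(T)\in\operatorname{co}\partial\langle\lambda,l\rangle(\bar x(T))$ almost surely.

In these forms, smoothness of the dynamics removes the relaxation. The costs and the constraints may remain nonsmooth.

**Corollary 3.3.** *Let the assumptions of Theorem 3.1 hold.*

(a) *If $\sigma(t,\cdot)$ is strictly differentiable at $(\bar x(t),\bar w(t))$ a.e., then an unsplit costate satisfies (i), (ii′), (iii) and (iv).*

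(b) *There is always an ordinary costate that satisfies (i), (iii) and (iv′), and satisfies (ii′) at almost every $(t,\omega)$ where both $f(t,\cdot)$ and $\sigma(t,\cdot)$ are strictly differentiable at $(\bar x(t),\bar w(t))$.*

Without such smoothness the relaxation is unavoidable, even for the weaker conditions.

**Theorem 3.4** (Sharpness). *Each of the following occurs at a global minimizer of some problem that satisfies (H1)–(H4) and has deterministic data, $d=1$, $m=0$, an uncontrolled diffusion and no active constraint.*

(a) *The drift is linear, and no unsplit costate, on any extension, satisfies (i), (ii′) and (iv′).*

(b) *The diffusion is affine in $x$, and no ordinary costate satisfies these conditions.*

(c) *For a prescribed $\kappa>1$, no relaxed costate satisfies these conditions and also satisfies (2.2) with its right-hand side multiplied by $\kappa$.*

The problems are given next. In both, $x(0)=0$, the only constraint is $|u|\le1/20$, and the cost is

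$$
E\big[\,|x_3(T)|-c\,x_1(T)\big],\qquad c>0 .
$$

The minimizer is $\bar u=0$. Components not listed on an interval are constant there.

**Example 3.5.** Let $T=2$, and let $\varphi(t,a)$ be $K_\varphi$-Lipschitz in $a$, with $\varphi(t,0)=0$. The dynamics are

$$
\begin{array}{ll}
dx_1=u\,dt & \text{on }[0,1),\\
dx_2=u\,dt,\quad dx_3=(x_2+\varphi(t,x_1))\,dW & \text{on }[1,2].
\end{array}
$$

For part (a) we take $c=1/400$ and the following function. For $a\ne0$, let $h$ be the integer power of $2$ with $h\le|a|<2h$, and set

$$
\varphi(s,a)=\Big(2-\frac{|a|}h\Big)\operatorname{dist}(s,h\mathbb Z)+\Big(\frac{|a|}h-1\Big)\operatorname{dist}(s,2h\mathbb Z),\qquad\varphi(s,0)=0. \tag{3.2}
$$

This function is $1$-Lipschitz in each variable. Its slope in $s$ is $1$ on each interval $[2hi,2hi+h/2]$, $i\in\mathbb Z$.

**Example 3.6.** For part (b), let $T=3$, $c=1/400$, and let $\varphi$ be given by (3.2). The dynamics are

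$$
\begin{array}{ll}
dx_1=u\,dt & \text{on }[0,1),\\
dx_3=u\,dt,\quad dx_4=dW & \text{on }[1,2),\\
dx_2=u\,dt,\quad dx_3=\varphi(x_4,x_1)\,dt+x_2\,dW & \text{on }[2,3].
\end{array}
$$

**Remark 3.7.** (a) The relaxed conditions are sufficient in the normal linear-convex case. Suppose that $f,\sigma$ are affine, that $S(t)$, $C$, $\langle\lambda,l\rangle$ and $\langle\lambda,L\rangle$ are convex, and that $\lambda_0>0$. Averaging (ii) gives

$$
H(t,x,w,p,\hat z)-H(t,\bar x,\bar w,p,\hat z)\le\langle\hat\alpha,x-\bar x\rangle
$$

for every process. Itô's formula for $\langle p,x-\bar x\rangle$ and (iv) yield $\langle\lambda,J(x,w)-\bar J\rangle\ge0$. Optimality follows from (i).

(b) Condition (iii) cannot be extended to all controls by a second order adjoint as in [7]. Take $dx=w\,dW$ on $[0,1]$, with $x(0)=0$, $|w|\le1$ and cost $E[\,|x(1)|^{3/2}-c\int_0^1|w|^{3/2}dt]$. The Burkholder–Davis–Gundy, Doob and Jensen inequalities show that $w=0$ is optimal for small $c>0$. Yet no numbers $z,Q$ satisfy $c|w|^{3/2}+zw+\frac12Qw^2\le0$ on $[-1,1]$.

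(c) Some hypothesis away from the minimizer, such as (H3), is needed. Consider $dx=u\,dt+x\,dW$, with $x(0)=0$, $|u|\le1$ and $|x|\le1$. Once $x\ne0$, the noise drives it out of $[-1,1]$ with positive probability. So the zero process is the only one, and it minimizes $E\,x(T)$ with all constraints inactive. But (ii) would give $p=0$ on $[0,T)$, hence $E\,p(T)=0$, contrary to (iv).

(d) For a deterministic problem viewed as a stochastic one, Theorem 3.1 says less than the deterministic theory, since it does not assert that $M=0$. Our examples use oscillations at arbitrarily small scales. We do not know whether (1.1) can fail for piecewise smooth data.

## 4. Proofs of main results

We first remove the expectation constraints. We then decouple the state from the argument of the data and obtain approximate costates on the original space. Their limit in law is the relaxed costate.

Let $\mathcal S$ be the set of square integrable progressive pairs $(y,w)$ with $(y,w)\in S(t)$ a.e. For such a pair put

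$$
x[y,w](t)=x_0+\int_0^tf(s,y,w)\,ds+\int_0^t\sigma(s,y,w)\,dW .
$$

The first lemma is an estimate of Filippov type.

**Lemma 4.1.** *There is a constant $C_0$ such that, for every $(y,w)\in\mathcal S$, some process $(\tilde x,\tilde w)$ satisfies*

$$
\|\tilde x-y\|+\|\tilde w-w\|+\|\tilde x(T)-x[y,w](T)\|\le C_0\|y-x[y,w]\| .
$$

*If $y=x[y,w]$ on $[0,\delta]$, we may take $\tilde w=w$ there.*

**Proof.** Start from $(y_0,w_0)=(y,w)$. Put $y_{i+1}=x[y_i,w_i]$, and let $w_{i+1}$ be a measurable nearest point to $w_i$ in $U(t,y_{i+1})$. By (H3), $|w_{i+1}-w_i|\le K|y_{i+1}-y_i|$.

Let $D_i(t)=E\int_0^t|y_{i+1}-y_i|^2ds$. By (H1) and the Itô isometry,

$$
E|y_{i+2}(t)-y_{i+1}(t)|^2\le c_0D_i(t),
$$

where $c_0$ depends only on $K$ and $T$. Hence $D_i(T)\le(c_0T)^iD_0(T)/i!$. The sequence converges in $L^2$, and its limit is a process because $S(t)$ is closed. Summing the increments gives the estimate. If $y_1=y_0$ on $[0,\delta]$, the iteration is stationary there. $\square$

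**Lemma 4.2.** *There is $\lambda$ satisfying (i) such that $\langle\lambda,J(x,w)-\bar J\rangle\ge0$ for every process with $\|w-\bar w\|<\varepsilon$.*

**Proof.** Let $\mathcal A$ be the set of values $J(x,w)$ of processes that satisfy $\|w-\bar w\|\le\varepsilon$ and $w=\bar w$ on some interval $[0,\delta]$, $\delta>0$.

We claim that $\mathcal A$ is convex. Take two such processes, with a common $\delta$, and let $\theta\in(0,1)$. Let the random vector $\Xi$ list $l(x(T))+\int L\,dt$ and $\int|w-\bar w|^2dt$ for both. The vector measure $F\mapsto E[1_F\Xi]$ on $\mathcal F_\delta$ is atomless, so its range is convex by Lyapunov's theorem. Choose $F\in\mathcal F_\delta$ with $E[1_F\Xi]=\theta E\,\Xi$. Following the first process on $F$ and the second off $F$ gives the required convex combination.

Let $D=(-\infty,\bar J_0]\times C$ and $e_0=(1,0,\dots,0)$. By optimality, $a-a'+se_0\ne0$ whenever $a\in\mathcal A$, $a'\in D$ and $s>0$. Fix a compact convex set $\mathcal A'\subset\mathcal A$ containing $\bar J$, and let $(a_s,a'_s)$ minimize

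$$
|a-a'+se_0|+|a'-\bar J|^2\quad\text{over }\mathcal A'\times D .
$$

The minimum is at most $s$, so $a_s,a_s'\to\bar J$ as $s\downarrow0$. The unit vector $\lambda_s$ in the direction of $a_s-a_s'+se_0$ satisfies

$$
\langle\lambda_s,a-a_s\rangle\ge0\quad(a\in\mathcal A'),\qquad\lambda_s-2(a_s'-\bar J)\in N_D(a_s').
$$

A cluster point $\lambda$ satisfies (i), and $\langle\lambda,a-\bar J\rangle\ge0$ on $\mathcal A'$. By the finite intersection property, one $\lambda$ works for all of $\mathcal A$.

Finally, let $(x,w)$ be any process with $\|w-\bar w\|<\varepsilon$. Replace it by $(\bar x,\bar w)$ on $[0,\delta]$ and apply Lemma 4.1 to the resulting element of $\mathcal S$. As $\delta\downarrow0$, the processes obtained converge to $(x,w)$ in $L^2$, together with their terminal states. Thus $J(x,w)$ lies in the closure of $\mathcal A$. $\square$

**Proof of Theorem 3.1.** Fix $\lambda$ from Lemma 4.2, and put $\ell=\langle\lambda,l\rangle$.

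*Step 1: Decoupling.* Consider triples $\zeta=(y,w,e)$ with $(y,w)\in\mathcal S$ and $e\in L^2(\mathcal F_T;\mathbb R^n)$. Let $\bar\zeta=(\bar x,\bar w,\bar x(T))$, and define

$$
I(\zeta)=E\Big[\ell(e)+\int_0^T\langle\lambda,L(t,y,w)\rangle dt\Big],\qquad
G(\zeta)=\big(\|y-x[y,w]\|^2+\|e-x[y,w](T)\|^2\big)^{1/2}.
$$

By (H1), $I$ is Lipschitz on bounded subsets of $L^2$, $G$ is Lipschitz, and $G(\bar\zeta)=0$. Lemmas 4.1 and 4.2 therefore give $\varepsilon_1,C_1>0$ such that

$$
I(\zeta)\ge I(\bar\zeta)-C_1G(\zeta)\qquad\text{if }\|\zeta-\bar\zeta\|\le\varepsilon_1. \tag{4.1}
$$

For $j\in\mathbb N$, let $X_j$ consist of the triples with

$$
\|\zeta-\bar\zeta\|\le\varepsilon_1,\qquad|(y,w)-(\bar x,\bar w)|\le j^{1/4}\ \text{a.e.},\qquad|e-\bar x(T)|\le j^{1/4}\ \text{a.s.}
$$

With the $L^1$ metric, $X_j$ is complete, and $L^1$ convergence in $X_j$ implies $L^2$ convergence. So $F_j=I+\frac j2G^2$ is continuous on $X_j$. By (4.1), $F_j\ge F_j(\bar\zeta)-C_1^2/(2j)$.

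Proposition 2.1 gives $\zeta_j=(y_j,w_j,e_j)$ that minimizes $F_j+j^{-1/4}\|\cdot-\zeta_j\|_{L^1}$ over $X_j$, with $F_j(\zeta_j)\le I(\bar\zeta)$ and

$$
\|\zeta_j-\bar\zeta\|_{L^1}=O(j^{-3/4}),\qquad\text{hence}\qquad\|\zeta_j-\bar\zeta\|^2=O(j^{-1/2}). \tag{4.2}
$$

A second use of (4.1) gives $jG(\zeta_j)\le2C_1$. Put $x_j=x[y_j,w_j]$ and

$$
\alpha_j=j(y_j-x_j),\qquad\beta_j=j(x_j(T)-e_j),\qquad p_j(t)=E\Big[-\beta_j+\int_t^T\alpha_j\,ds\,\Big|\,\mathcal F_t\Big].
$$

Martingale representation gives $z_j$ with $dp_j=-\alpha_jdt+z_jdW$. Since $\|\alpha_j\|^2+\|\beta_j\|^2\le4C_1^2$,

$$
\sup_j\Big(\|\alpha_j\|+\|z_j\|+\sup_t\|p_j(t)\|\Big)<\infty. \tag{4.3}
$$

*Step 2: A pointwise inequality.* Let $j$ be so large that $\|\zeta_j-\bar\zeta\|<\varepsilon_1$. Write $H_j(y,w)=H(t,y,w,p_j(t),z_j(t))$.

Take $(y,w)\in\mathcal S$ within distance $j^{1/4}$ of $(\bar x,\bar w)$ a.e. Replace $(y_j,w_j)$ by $(y,w)$ on a time interval $Q$ of length $h$. If $h$ is small, the new triple lies in $X_j$, wherever $Q$ is placed. Denote the resulting increments by $\Delta$. Itô's formula gives

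$$
E\langle\beta_j,\Delta x(T)\rangle-E\int_0^T\langle\alpha_j,\Delta x\rangle dt=-E\int_Q\big(\langle p_j,\Delta f\rangle+\langle z_j,\Delta\sigma\rangle\big)dt .
$$

Expanding the squares in $F_j$, we obtain

$$
\Delta F_j=E\int_Q\big(\langle\alpha_j,\Delta y\rangle-\Delta H_j\big)dt+\frac j2\big(\|\Delta y-\Delta x\|^2+\|\Delta x(T)\|^2\big).
$$

We have $E|\Delta x(t)|^2\le2E\int_Q(h|\Delta f|^2+|\Delta\sigma|^2)ds$. Hence the last term is at most

$$
C_2\,j\,E\int_Q\big(|\Delta y|^2+|\Delta\sigma|^2+h|\Delta f|^2\big)dt,
$$

where $C_2$ depends only on $T$.

Use the minimality of $\zeta_j$, sum over a partition of $[0,T]$ into intervals $Q$, and let $h\to0$. The expression

$$
\begin{aligned}
&\langle\alpha_j,y-y_j\rangle-H_j(y,w)+H_j(y_j,w_j)+j^{-1/4}|(y,w)-(y_j,w_j)|\\
&\qquad+C_2\,j\big(|y-y_j|^2+|\sigma(t,y,w)-\sigma(t,y_j,w_j)|^2\big)
\end{aligned}\tag{4.4}
$$

then has nonnegative integral for every such selection $(y,w)$. It vanishes at $(y_j,w_j)$. By measurable selection, a.e. it is nonnegative at all points $(y,w)\in S(t)$ within $j^{1/4}$ of $(\bar x(t),\bar w(t))$.

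Changing $e_j$ on the members of a fine partition of $\Omega$ gives, in the same way, almost surely

$$
\ell(e)-\ell(e_j)-\langle\beta_j,e-e_j\rangle+\tfrac j2|e-e_j|^2+j^{-1/4}|e-e_j|\ge0 \tag{4.5}
$$

for all $e$ within $j^{1/4}$ of $\bar x(T)$.

*Step 3: The conditions hold approximately.* By (4.2), we may pass to a subsequence along which

$$
j^{1/2}|(y_j,w_j)-(\bar x,\bar w)|\to0\ \text{a.e.},\qquad e_j\to\bar x(T)\ \text{a.s.} \tag{4.6}
$$

Let $\Gamma(t)$ be the set of triples $(\alpha,p,z)$ that satisfy the inclusion in (ii) and the inequalities in (iii). These inequalities do not depend on $z$. The sum rule gives

$$
\partial(-H)(t,y,w,p',z')\subset\partial(-H)(t,y,w,p,z)+K(|p'-p|+|z'-z|)\bar B, \tag{4.7}
$$

so $\Gamma(t)$ is closed. It is measurable in $(t,\omega)$ by (4.7) and the facts in Section 2, since (iii) need only be tested on a countable dense family of selections.

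Fix $(t,\omega)$ outside the exceptional null sets. We claim that every cluster point $(\alpha,p,z)$ of $(\alpha_j,p_j,z_j)(t)$ lies in $\Gamma(t)$.

For large $j$, the point $(y_j,w_j)$ minimizes (4.4) locally over $S(t)$. The quadratic terms have strict derivative zero there. Hence

$$
(-\alpha_j,0)\in\partial(-H_j)(y_j,w_j)+N_{S(t)}(y_j,w_j)+j^{-1/4}\bar B .
$$

The inclusion in (ii) follows from (4.7), local boundedness of the subdifferential, and closedness of the graphs.

Now let $w$ be as in (iii), and insert $(\bar x(t),w)$ in (4.4). Since $\sigma(t,\bar x,w)=\sigma(t,\bar x,\bar w)$, the quadratic terms are at most

$$
C_2(1+K^2)\,j\,|(y_j,w_j)-(\bar x,\bar w)|^2 .
$$

They tend to zero by (4.6). The limit is the inequality in (iii), which proves the claim.

By (4.3) and Fatou's lemma, cluster points exist a.e., so $\Gamma(t)$ is nonempty. Put $\rho(t,\cdot)=\min\{1,\operatorname{dist}(\cdot,\Gamma(t))\}$. For each $R$, the claim shows that

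$$
\rho(t,\alpha_j,p_j,z_j)\,1_{\{|(\alpha_j,p_j,z_j)|\le R\}}\to0\quad\text{a.e.}
$$

Likewise, (4.5) gives $\beta_j\in\partial\ell(e_j)+j^{-1/4}\bar B$ for large $j$, almost surely. With (4.3), we conclude that

$$
E\int_0^T\rho(t,\alpha_j,p_j,z_j)\,dt\to0,\qquad E\min\{1,\operatorname{dist}(-p_j(T),\partial\ell(\bar x(T)))\}\to0. \tag{4.8}
$$

*Step 4: Construction of the relaxed costate.* Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T]$. For $R\in\mathbb N$ put

$$
\chi_R(z)=\min\{1,(R-|z|)^+\},\qquad N_j^R(t)=\int_0^t\chi_R(z_j)z_j\,dW .
$$

Let $\mathcal Y$ be the Polish space of measures on $[0,T]\times\mathbb R^n\times\mathbb R^{n\times d}$ with Lebesgue first marginal, under weak convergence. Put $\mu_j=dt\,\delta_{(\alpha_j(t),z_j(t))}\in\mathcal Y$. By (4.3), the laws of

$$
\Big(W,\ \mu_j,\ \big(p_j(t),N_j^R(t)\big)_{t\in\mathbb D,\,R\in\mathbb N}\Big)
$$

are tight. Pass to a weakly convergent subsequence, and equip the product space with the limit law.

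Denote the coordinates by $W,\mu,p^\circ(t),N^R(t)$. Let $\mathcal G_t$ be generated by their restrictions to $[0,t]$, and let $(\mathcal F'_t)$ be the usual augmentation. We can write $\mu=dt\,\nu_t$ with $\nu$ predictable. The bounds (4.3) pass to the limit by lower semicontinuity.

For $t\in\mathbb D$ put $Y(t)=p^\circ(t)+\int_0^t\hat\alpha\,ds$. Under each approximating law, the processes $W$, $Y$, $N^R$ and

$$
YW^{\mathsf T}-\int_0^\cdot\hat z\,ds,\qquad
Y(N^R)^{\mathsf T}-\int_0^\cdot\!\!\int\chi_Rzz^{\mathsf T}d\nu_s\,ds,\qquad
N^R(N^R)^{\mathsf T}-\int_0^\cdot\!\!\int\chi_R^2zz^{\mathsf T}d\nu_s\,ds
$$

are $(\mathcal G_t)$-martingales on $\mathbb D$.

For fixed $R$, their values are bounded in $L^{3/2}$ uniformly in $j$, because $W$ and $N_j^R$ have bounded moments of all orders. They become continuous functions of the coordinates once $\alpha$ and $z$ are truncated in the integrals. By (4.3), the $L^1$ error of this truncation is uniformly small. Testing against bounded continuous functions of the past shows that they remain martingales under the limit law.

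Replace $Y$ and $N^R$ by their right limits along $\mathbb D$, keeping their values at $T$. The listed processes are then $(\mathcal F_t')$-martingales. By Lévy's theorem, $W$ is an $(\mathcal F'_t)$-Brownian motion. Each $N^R$ is continuous, since the bound $E|N^R(t)-N^R(s)|^4\le C_R|t-s|^2$ passes to the limit. Define

$$
p(t)=Y(t)-\int_0^t\hat\alpha\,ds,\qquad M(t)=Y(t)-Y(0)-\int_0^t\hat z\,dW .
$$

Then (2.1) holds. Also $\langle M,W\rangle=0$, because $d\langle Y,W\rangle=\hat z\,dt$. The other two brackets give

$$
0\le d\langle Y^c-N^R\rangle=d\langle Y^c\rangle-\Big(\int(2\chi_R-\chi_R^2)\,zz^{\mathsf T}d\nu_t\Big)dt .
$$

Let $R\to\infty$ and use $d\langle Y^c\rangle=\hat z\hat z^{\mathsf T}dt+d\langle M^c\rangle$. This proves (2.2).

*Step 5: Conditions (ii)–(iv).* For $t<T$, let $t_i$ be the first multiple of $2^{-i}T$ greater than $t$. By (4.3),

$$
E\int_0^T|p_j(t_i)-p_j(t)|^2dt\le C_32^{-i}.
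$$

Since $\rho(t,\cdot)$ is $1$-Lipschitz, (4.8) gives

$$
\limsup_j\,E\int\rho(t,\alpha,p_j(t_i),z)\,d\mu_j\le C_42^{-i/2}.
$$

The function $\int\rho(t,\alpha,p^\circ(t_i),z)\,d\mu$ of the coordinates is bounded and measurable in $W$. It is continuous in the other coordinates, by Proposition 2.2 with $X=[0,T]$. Applying that proposition again with $X=\Omega$, we get

$$
E\int\rho(t,\alpha,p^\circ(t_i),z)\,d\mu\le C_42^{-i/2}.
$$

As $i\to\infty$, $p^\circ(t_i)\to p(t)$. Hence $(\alpha,p(t),z)\in\Gamma(t)$ for $\nu_t$-almost all $(\alpha,z)$, a.e. This is (ii) and (iii). The second limit in (4.8) and Proposition 2.2 give (iv). $\square$

**Proof of Theorem 3.2.** Normals to $\mathbb R^n\times\mathbb R^{k_u}\times V(t)$ have zero $u$-component. So (H4) implies the constraint qualification in the normal cone formula [18, Theorem 6.14]. By that formula, every element of $N_{S(t)}(\bar x(t),\bar w(t))$ has the form

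$$
-\nabla\big(\langle q,b\rangle+\langle r,g\rangle\big)+(0,0,\eta),\qquad r\le0,\quad\langle r,g\rangle=0,\quad\eta\in N_{V(t)}(\bar v(t)).
$$

Insert this in (ii) and use $-\partial(-H)\subset\operatorname{co}\partial H$.

Let $r_a$ be the active part of $r$. The $u$-component of the inclusion bounds $|A(t)^{\mathsf T}(q,r_a)|$ by the local Lipschitz constant of $H$. This gives (3.1). $\square$

**Proof of Corollary 3.3.** (a) We have

$$
\operatorname{co}\partial H=\operatorname{co}\partial\big(\langle p,f\rangle-\langle\lambda,L\rangle\big)+\nabla\langle z,\sigma\rangle .
$$

For fixed $p$, condition (ii′) therefore defines a closed convex set of pairs $(\alpha,z)$. Replace $\nu_t$ by the Dirac measure at its mean.

(b) By Step 3 and Fatou's lemma, $\operatorname{dist}(0,\Gamma(t))$ is square integrable. So the distances in (4.8), without truncation, are bounded in $L^2$ and tend to zero in $L^1$.

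Take a weak limit of $(\alpha_j,\beta_j)$ in $L^2$. The pair $(p_j,z_j)$ depends linearly and continuously on these data, so the limit is an ordinary costate. Integrals of distances to closed convex sets are weakly lower semicontinuous. Hence $(\alpha,p,z)\in\overline{\operatorname{co}}\,\Gamma(t)$ a.e., and (iv′) holds.

Condition (iii) defines a closed convex set containing $\Gamma(t)$. So does (ii′), wherever $f$ and $\sigma$ are strictly differentiable. $\square$

**Proof of Theorem 3.4.** In both examples, (i) means $\lambda=1$. For any control, write $a=x_1(1)$. This variable is $\mathcal F_1$-measurable, and $|a|\le1/20$.

*Step 1: Optimality in Example 3.5.* Suppose that, for some $\gamma>0$,

$$
\int_1^2(\xi(t)+\varphi(t,a))^2dt\ge\gamma^2a^2 \tag{4.9}
$$

for all $|a|\le1/20$ and all functions $\xi$ with Lipschitz constant $1/20$.

For any control, $\langle x_3\rangle$ then reaches $\gamma^2a^2$ at a stopping time $\theta\in[1,2]$. Conditionally on $\mathcal F_1$, the variable $x_3(\theta)$ is centred Gaussian with variance $\gamma^2a^2$. Since $x_3$ is a martingale,

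$$
E|x_3(2)|\ge E|x_3(\theta)|=\gamma\sqrt{2/\pi}\;E|a| .
$$

Thus $\bar u=0$ is a global minimizer whenever $c\le\gamma\sqrt{2/\pi}$.

*Step 2: Costates in Example 3.5.* Let a relaxed costate satisfy (ii′) and (iv′). Then $p_1(2)=c$ and $|p_3(2)|\le1$. On $[0,1)$ we have $p_1=0$ and $\alpha=0$. On $[1,2)$ we have

$$
p_2=0,\qquad|\alpha_1|\le K_\varphi|z_3|,\qquad\alpha_2=z_3,\qquad\alpha_3=0 .
$$

Since $p_2$ vanishes on $[1,2)$, so does its drift. Taking expectations in the equation for $p_1$, we conclude that

$$
\hat z_3=0\ \text{a.e. on }[1,2],\qquad c\le K_\varphi\,E\int_1^2\!\!\int|z_3|\,d\nu_t\,dt. \tag{4.10}
$$

*Step 3: Part (a).* No unsplit costate satisfies (4.10). It remains to verify (4.9) for the function (3.2).

Let $a\ne0$. The interval $[1,2]$ contains $1/(2h)$ disjoint intervals of length $h/2$ on which $\xi+\varphi$ has slope at least $1/2$. Each contributes at least $\frac14\cdot\frac1{12}(h/2)^3=h^3/384$ to the integral. The total is at least $h^2/768\ge a^2/3072$. Thus $\gamma=1/56$ works, and $1/400<\gamma\sqrt{2/\pi}$.

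*Step 4: Part (c).* Suppose that a costate as in Step 2 satisfies (2.2) with the factor $\kappa$. On $[1,2]$, let $s(t)$ be a predictable version of $(\int z_3^2\,d\nu_t)^{1/2}$. Since $\hat z_3=0$, we have

$$
\kappa s^2dt=\vartheta\,d\langle M_3^c\rangle
$$

for a predictable $\vartheta$ with values in $[0,1]$. Define

$$
Z(t)=\int_1^t1_{\{s>0\}}\frac{\vartheta}{\sqrt\kappa\,s}\,dM_3^c .
$$

Then $\langle Z\rangle_2\le1$ and $d\langle Z,p_3\rangle=\sqrt\kappa\,s\,dt$. Writing $Z$ as a time-changed Brownian motion gives $E|Z(2)|\le\sqrt{2/\pi}$. As $p_3$ is a martingale with $|p_3(2)|\le1$,

$$
\sqrt\kappa\;E\int_1^2s\,dt=E[p_3(2)Z(2)]\le\sqrt{2/\pi}.
$$

By (4.10), therefore,

$$
c\le K_\varphi\sqrt{2/(\pi\kappa)}. \tag{4.11}
$$

We now choose $\varphi$ to contradict this. Fix $\delta\in(0,1/10)$. For $i\in\mathbb Z$, let $r_i$ be a square wave with values $\pm1$ on alternate half periods and with period $\delta e^{-i/\delta^2}$. Put $\psi(t,\tau)=r_i(t)$ for $\tau\in[i,i+1-\delta]$, and interpolate linearly in $\tau$ between these intervals. Define

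$$
\varphi(t,a)=a\,\psi\big(t,\ t+\delta^2\log(1/|a|)\big),\qquad\varphi(t,0)=0 .
$$

Since $|\psi|\le1$ and $|\psi_\tau|\le2/\delta$, we may take $K_\varphi=1+2\delta$.

Fix $0<|a|\le1/20$. On at most two subintervals of $[1,2]$, of total length $1-\delta$, we have $\varphi=a\,r_i$ with $i\ge\delta^2\log(1/|a|)$. The periods there are at most $\delta|a|$. Complete periods therefore cover a length of at least $1-2\delta$.

Within a complete period, values of $\xi+\varphi$ half a period apart differ by at least $2(1-\delta)|a|$. The mean of their squares is thus at least $(1-\delta)^2a^2$. Hence (4.9) holds with $\gamma=1-2\delta$.

Take $c=(1-2\delta)\sqrt{2/\pi}$. Then $\bar u=0$ is optimal by Step 1, while (4.11) fails for small $\delta$.

*Step 5: Part (b).* In Example 3.6, conditioning on $\mathcal F_2$ gives

$$
E|x_3(3)|\ge E|x_3(2)+\varphi(x_4(2),a)| .
$$

Work on an $\mathcal F_1$-event where $a\ne0$ and $h$ has a fixed value, and condition on $\mathcal F_{2-h^2}$. The variable $x_3(2)$ differs from the known number $x_3(2-h^2)$ by at most $h^2/20\le h/400$.

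The variable $x_4(2)$ is conditionally Gaussian with variance $h^2$. Its density is at least $0.18/h$ within $5h/4$ of its mean. That range contains an interval of length $h/2$ on which $\varphi(\cdot,a)$ has slope $1$. Over this interval, the integral of $|x_3(2-h^2)+\varphi(\cdot,a)|$ is at least $h^2/16$. The conditional expectation of $|x_3(2)+\varphi(x_4(2),a)|$ is therefore at least

$$
\frac{0.18\,h}{16}-\frac h{400}\ge\frac h{200}\ge\frac{|a|}{400}.
$$

So $\bar u=0$ is a global minimizer.

Suppose that an ordinary costate satisfies (ii′) and (iv′). Then $p$ is continuous and $p_1(3)=c$. We have $\alpha=0$ on $[0,2)$, $p_1=0$ on $[0,1)$, and $p_3=0$ on $[1,2)$. On $[2,3]$,

$$
p_2=0,\qquad|\alpha_1|\le|p_3|,\qquad\alpha_2=z_3,\qquad\alpha_3=0 .
$$

As in Step 2, $z_3=0$ on $[2,3]$. Since $M=0$, it follows that $p_3=p_3(2)=0$ there. Hence $\alpha_1=0$ throughout, and $p_1$ is a martingale with $p_1(0)=0$ and $p_1(3)=c>0$. This is impossible. $\square$

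Allowing $\lambda=0$ would not rescue either example. In that case $p_3$ is a martingale with terminal value zero. Then $z_3=0$ by (2.2), so $\alpha=0$ and $p$ vanishes identically.
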